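# How Many Stages Does Group Testing with Prior Statistics Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ items is defective independently, with a known probability of at most $1/2$. Adaptive algorithms find the defectives without error using $O(H+1)$ tests in expectation, where $H$ is the entropy of the population. We show that this guarantee, if it is to hold for every prior, takes $\alpha(n)+O(1)$ stages of parallel tests, where $\alpha$ is the inverse Ackermann function. For identically distributed items it takes exactly four. More generally, for every number of stages and every $1\le h\le n$, we determine up to universal constant factors the worst-case expected number of tests over priors of entropy at most $h$. For bounded entropy and any fixed number of stages from four on, we also find the leading constant. From five stages on, the same tradeoff holds when an error probability $\epsilon$ is allowed, with $n$ replaced by $\min(n,1/\epsilon)$.

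## I. Introduction

Group testing goes back to Dorfman [1]. A test is applied to a pool of items and is positive exactly when the pool contains a defective. In the classical probabilistic model, all items have the same probability of being defective. Li, Chan, Huang, Kaced and Jaggi [2] studied a model with *prior statistics*, in which item $i$ has its own probability $p_i$. Their laminar algorithms use at most $2H+6\mu$ tests in expectation, where $H$ is the entropy of the population and $\mu=\sum_i p_i$. When all $p_i\le 1/2$, this is within a constant factor of the lower bound $H$.

The laminar algorithms work in stages, and the tests of one stage can run in parallel. However, each stage descends only one level of a code tree, so about $\log n$ stages are used already when all $p_i=1/n$. At the other extreme, one stage needs $n$ tests if no error is allowed. We ask: **how many stages are needed to stay within a constant factor of $H+1$, whatever the prior?**

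One might expect a constant, as for identical probabilities. The obstacle is that a prior of small entropy can contain many scales of rarity. An algorithm can afford to search a very rare part of the population only after learning that the search is needed, and learning this takes stages.

### A. Related Work

For non-identical priors, Kealy, Johnson and Piechocki [3] reduced the coefficient of $H$ to one. Doger and Ulukus [4] obtained the zero-error bound $H+3\mu+1$. Both algorithms use sequential binary search.

Algorithms with few stages have been studied for homogeneous populations. Knill [5] and Berger and Levenshtein [6] found that two stages need order $\log^2 n/\log\log n$ tests when $p_i=1/n$. Mézard and Toninelli [7] found the sharp two-stage constant for $p_i=n^{-\beta}$ with $0<\beta<1/2$. Damaschke and Muhammad [8] approached the counting bound with randomized algorithms in a constant number of stages. We know of no earlier tight tradeoff between stages and tests for non-identical priors.

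We borrow several ideas:

- Our partition into $\log\log n$ classes adapts the pre-partition of [2].
- Random pools followed by individual tests are standard, and our two-stage bounds are a routine extension of [5], [6].
- Estimating the number of defectives from pools of varying density appears in [9], and isolating defectives in bins appears in [8].
- Our search for the rarest positive class is related to unbounded search [10], where Ackermann's function also occurs [11]. The same hierarchy of functions governs size against depth in [12].

### B. Contributions

For priors on $n$ items with $H\le1$, the worst-case expected number of tests of the best zero-error algorithm is as follows. Here $\lambda_2=\log^*$, $\lambda_3=\log^{**}$, and so on.

| Stages | Expected number of tests |
|---|---|
| 1 | $n$ |
| 2 | $\Theta(\log^2 n/\log\log n)$ |
| 3 | $\Theta(\sqrt{\log n})$ |
| 4 | $(1+o(1))\log\log\log n$ |
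| 5 | $(\tfrac12+o(1))\log^* n$ |
| fixed $r\ge6$ | $(1+o(1))\lambda_{r-3}(n)$ |

Theorems 1 and 2 give bounds of matching order for every entropy budget $1\le h\le n$. Their constants do not depend on the number of stages, which yields the inverse Ackermann answer (Corollary 1). The lower bounds concern worst-case priors, and the long hierarchy arises at small entropy. Four stages achieve $O(H)$ for every prior with $H\ge\log\log\log n$.

Theorem 3 treats a positive error probability. Theorem 4 shows that three more stages bring the coefficient of $H$ down to one. In particular, seven stages achieve $(1+o(1))H$, the leading term of the sequential algorithms in [3], [4], whenever $\mu=o(H)$ and $H/\log\log\log n\to\infty$.

## II. Background

### A. Preliminaries

**Table I. Nomenclature**

| Notation | Description |
|---|---|
| $\mathbf p$, $\mathbf p_U$ | Prior, and its restriction to a set $U$ of items |
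| $H$, $\mu$ | Entropy, and expected number of defectives |
| $T$ | Number of tests used by an algorithm |
| $T_r(\mathbf p)$ | Least $\mathbb E[T]$ of a zero-error $r$-stage algorithm |
| $\mathcal N_s$, $\mu_s$ | Class $s$ of the pre-partition, and its mass |
| $A_k$, $\lambda_k$, $\alpha$ | Ackermann functions and their inverses |

#### 1) Model and Notations

Logarithms are binary, and $n\ge16$. The constants $c,C>0$, and those implied by $O(\cdot)$, are universal unless stated otherwise.

A *prior* is a vector $\mathbf p$ with entries in $(0,1/2]$. Item $i$ is defective with probability $p_i$, independently of the others. (Items with larger probabilities could be tested individually at a total cost of at most $2\mu$.)

An *$r$-stage algorithm* performs at most $r$ batches of noiseless tests, choosing each batch from the outcomes of the earlier ones. It is *zero-error* if it always outputs the defective set. By fixing the best random seed, we see that randomization does not lower $T_r(\mathbf p)$. The outcome sequences of a deterministic zero-error algorithm form a prefix-free code, so $T_r(\mathbf p)\ge H$. On $n$ items, $T_1(\mathbf p)=n$.

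The *mass* of a set of items is the sum of their probabilities. If a set has mass $\nu$ and contains $K$ defectives, then for integers $d\ge1$,

$$\Pr[K\ge d]\le \nu^d/d!\le(e\nu/d)^d,\qquad \Pr[K=0]\ge4^{-\nu}.\tag{1}$$

Also, $N$ equally likely items of total mass $\nu$ have entropy at most $\nu\log(eN/\nu)$.

For integers $j\ge0$, define

$$A_1(j)=2^j,\qquad A_{k+1}(0)=1,\qquad A_{k+1}(j+1)=A_k(A_{k+1}(j)).$$

Let $\lambda_k(x)=\min\{j\ge0:A_k(j)\ge x\}$, $\log^*=\lambda_2$, and $\alpha(n)=\min\{k:\lambda_k(n)\le3\}$. The values $A_k(j)$ are nondecreasing in both arguments, and

$$A_k(j+1)\ge2^{A_k(j)}\quad(k\ge2),\qquad A_{k+1}(j)\ge A_k(j+1)\quad(j\ge3).\tag{2}$$

Our bounds are expressed through

$$\Phi_2(n,h)=h+\frac{\log^2n}{\log(2+h^{-1}\log^2n)},\qquad \Phi_3(n,h)=h+\sqrt{h\log n},$$

$$\Lambda_4(n)=\log\log\log n,\qquad \Lambda_5(n)=\tfrac12\log^*n,\qquad \Lambda_r(n)=\lambda_{r-3}(n)\quad(r\ge6).$$

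#### 2) Pre-partition Model

Consider a prior on at most $n$ items, sorted so that $p_1\ge p_2\ge\cdots$, and fix $h\ge\max(1,H)$. Put $w_s=2^s$ and $L=\lceil\log\log n\rceil$. The *classes* are

$$\mathcal N_0=\{i:i\le2h\},\qquad \mathcal N_s=\{i:h2^{w_{s-1}}<i\le h2^{w_s}\}\quad(s\ge1).$$

Classes with $s>L$ are empty. Since $\mu\le\sum_ip_i\log(1/p_i)\le h$, we have $p_i\le h/i$. Hence $\log(1/p_i)\ge w_s/2$ on $\mathcal N_s$, and

$$\sum_{s\ge1}\mu_sw_s\le2h,\qquad \sum_{s\ge1}|\mathcal N_s|4^{-w_s}\le h.\tag{3}$$

For $s\ge1$, we cut $\mathcal N_s$ greedily into *blocks* of mass at most 1. All blocks but the last have mass above $1/2$, so there are at most $1+2\mu_s$ of them.

### B. Fundamental Limits

**Theorem 1 (Lower Bound).**

(a) For $r\in\{2,3\}$ and $1\le h\le n$, some i.i.d. prior on $n$ items has $H\le h$ and $T_r(\mathbf p)\ge c\,\Phi_r(n,h)$.

(b) For every $r\ge4$, some prior on $n$ items has $H\le1$ and
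$$T_r(\mathbf p)\ge\Lambda_r(n)-C\log(2+\Lambda_r(n)).$$

The proof is in Appendix A. For five or more stages, the hard prior consists of $t$ groups, each far rarer than the one before. If the first stage has fewer than $t$ pools, then defectives in the earlier groups can hide one group completely. That group must then be solved with one stage fewer.

## III. Main Results

All the algorithms below test the items of $\mathcal N_0$ individually, using at most $2h$ tests.

### A. Two-Stage Algorithm

For a set $B$ and integers $d,w\ge1$, the procedure $\mathrm{Sieve}(B,d,w)$ is as follows.

*First Stage.* Test $8dw$ random pools, each containing each item of $B$ independently with probability $1/(2d)$.

*Second Stage.* Test individually every item of $B$ that lies in no negative pool.

This procedure is always correct. The two-stage algorithm runs $\mathrm{Sieve}(\mathcal N_s,d_s,w_s)$ on all nonempty classes with $s\ge1$ in parallel, where

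$$d_s=\left\lceil8\mu_s+\frac{8w_s}{\log(2+w_s^2/h)}\right\rceil.$$

### B. Three-Stage Algorithm

A third stage lets us choose $d$ from the data. For integers $1\le m\le w$, the procedure $\mathrm{Block}(B,w,m)$ is as follows.

*First Stage.* Test $B$ itself and $m$ random pools. Pool $t$ contains each item of $B$ independently with probability $1-e^{-t/m}$. Let $\sigma$ be the sum of $t/m$ over the negative pools $t$.

*Later Stages.* If $B$ is negative, stop. Otherwise run $\mathrm{Sieve}(B,d,w)$ with $d=\min(2w,\lceil3w/\sigma\rceil)$, taking $d=2w$ if $\sigma=0$.

The three-stage algorithm runs $\mathrm{Block}(B,w_s,m_s)$ on every block $B$ of every class $s\ge1$, with $m_s=\min(w_s,\lceil\sqrt{hw_s}\rceil)$.

### C. Algorithms with Four or More Stages

Let $k=r-3$. The first $k$ stages bound the index of the last class that contains a defective. Put $s_0=\lceil\log h\rceil$ and

$$P=\{u\ge1:\mathcal N_{s_0+u}\text{ contains a defective}\},\qquad M=\max(P\cup\{0\}).$$

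One test decides whether $P$ meets a given set of integers. The search starts from the bound $b=L\ge M$ and returns a number $\widehat M\ge M$.

*Search with $k=1$.* For each binary digit position, test the set of $u\le b$ that have a one in that position. The outcomes spell the bitwise OR of the elements of $P$. Return this number.

*Search with $k=2$.* Ask whether $M>A_2(2j)$, for all $j$ with $0\le2j<\log^*b$. Replace $b$ by the least number of the form $A_2(2j)$ that is at least $M$. Then run the search for $k=1$.

*Search with $k\ge3$.* In stage $i=1,\dots,k-1$, put $\kappa=k+1-i$. Ask whether $M\ge i$, and whether $M>A_\kappa(j)$ for each $0\le j<\lambda_\kappa(b)$. If the first answer is no, stop and return $i-1$. Otherwise the answers determine $\lambda_\kappa(M)$, and we replace $b$ by $A_\kappa(\lambda_\kappa(M))$. In stage $k$, test each $u\le b$ separately and return $M$.

*Last Three Stages.* Run $\mathrm{Block}(B,w_s,w_s)$ on all blocks of the classes with $1\le s\le s_0+\widehat M$. The later classes contain no defective.

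### D. Upper Bounds on the Number of Tests

**Theorem 2.** For every prior on at most $n$ items and every $h\ge\max(1,H)$:

(a) $T_r(\mathbf p)\le C\,\Phi_r(n,h)$ for $r\in\{2,3\}$;

(b) $T_r(\mathbf p)\le\Lambda_r(n)+Ch$ for every $r\ge4$.

For $1\le h\le n$, some prior on $n$ items has entropy exactly $h$. Theorems 1 and 2 therefore show that the supremum of $T_r(\mathbf p)$ over priors with $H\le h$ is $\Theta(\Phi_r(n,h))$ for $r=2,3$, and $\Theta(h+\Lambda_r(n))$ for $r\ge4$.

**Corollary 1.** Fix a sufficiently large constant $\Gamma$. The least $r$ such that $T_r(\mathbf p)\le\Gamma(H+1)$ for all priors on $n$ items is $\alpha(n)+O_\Gamma(1)$.

**Corollary 2.** Every i.i.d. prior satisfies $T_4(\mathbf p)=O(H+1)$. This is false with three stages in place of four.

The hierarchy is not specific to the zero-error criterion.

**Theorem 3.** Let $r\ge5$ and $0<\epsilon\le1/16$. For randomized $r$-stage algorithms with average error probability at most $\epsilon$, Theorems 1(b) and 2(b) hold with $\Lambda_r(n)$ replaced by $\Lambda_r(\min(n,1/\epsilon))$.

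**Theorem 4.** For every prior on $n$ items and every $r\ge4$,
$$T_{r+3}(\mathbf p)\le H+\Lambda_r(n)+C\bigl(1+\mu\log(1+H/\mu)\bigr).$$

The proofs are in Appendices B–E. We have not optimized the universal constants.

## IV. Appendix

### A. Proof of Theorem 1

In this subsection all algorithms are deterministic and zero-error. The *pattern* of an item in a batch is the set of pools of that batch containing it.

**Lemma 1.** Consider an $r$-stage algorithm, disjoint sets of items $D$ and $U$, and $0\le j<r$. Suppose that all defective sets $D\cup V$ with $V\subseteq U$ give the same outcomes in the first $j$ stages. Then, conditionally on $D$ being the set of defectives outside $U$, the expected number of tests is at least $T_{r-j}(\mathbf p_U)$.

*Proof.* Under the conditioning, the items of $U$ still have prior $\mathbf p_U$. The outcome of a pool is determined by $D$ and by the outcome of its intersection with $U$. So the last $r-j$ stages give a zero-error algorithm for $\mathbf p_U$. ∎

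Taking $j=0$ shows that adding items cannot decrease $T_r$.

**Lemma 2.** Consider an i.i.d. prior on $N$ items with mass $\nu$. If $w=\log N$ is sufficiently large and $4\le\log(w/\nu)\le w/4$, then
$$T_2\ge\frac{w^2}{64\log(w/\nu)}.$$

*Proof.* Let $d=\lfloor w/(4\log(w/\nu))\rfloor$. Then $d\ge1$, and hence $d\ge w/(8\log(w/\nu))$. We are done if the first stage has at least $dw/8$ pools, so assume it has fewer.

For a defective set $D$, let $\overline D\supseteq D$ be the set of items in no negative first-stage pool. It is determined by the outcomes. The fraction of $d$-sets $D$ with $|\overline D|\le N^{3/4}$ is therefore at most
$$2^{dw/8}\binom{\lfloor N^{3/4}\rfloor}{d}\Big/\binom Nd\le N^{d/8-d/4}\le\tfrac12.$$
All sets between $D$ and $\overline D$ give the same outcomes. The second stage must separate them, so it has at least $|\overline D|-d$ pools.

Since $\nu\le w/16$, the probability of exactly $d$ defectives is at least $(\nu/d)^d4^{-\nu}\ge(\nu/w)^dN^{-1/8}\ge N^{-3/8}$. Hence $\mathbb E[T]\ge\frac12N^{-3/8}(N^{3/4}-w)\ge w^2$. ∎

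**Lemma 3.** Consider a prior with $\mu\le1$ and an algorithm with $r\ge3$ stages. Let $U$ be a set of $N$ equally likely items with mass $\nu$, where $w=\log N$ is sufficiently large, and let
$$\log(w/\nu)+3\le\tau\le w/16.$$
Suppose $U$ is divided into at most $2^\tau$ parts, such that all nonempty defective sets inside any one part give the same outcomes in the first $r-2$ stages. Then $\mathbb E[T]\ge2^{-13}\nu w^2/\tau$.

*Proof.* Let $q=\lceil N2^{-\tau-3}\rceil\le N2^{-\tau-2}$. Cut each part into pieces of $2q$ items. At most $N/2$ items are left over, so there are at least $N/(4q)$ pieces.

Split each piece into halves $Y$ and $Y'$. Consider the event that exactly one item outside $Y'$ is defective, and that it lies in $Y$. By (1), this event has probability at least $q\nu/(4N)$. The events for different pieces are disjoint, so their union has probability at least $\nu/16$. By Lemma 1, the expected cost given such an event is at least $T_2(\mathbf p_{Y'})$.

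Let $w'=\log q\in[w/2,w]$. The mass $\nu'$ of $Y'$ lies in $[\nu2^{-\tau-3},1]$, so $4\le\log(w'/\nu')\le2\tau\le w'/4$. Lemma 2 gives $T_2(\mathbf p_{Y'})\ge w^2/(512\tau)$. ∎

*Proof of Theorem 1(a).* An i.i.d. prior of entropy $h$ needs at least $h$ tests. We may therefore assume that $w=\log n$ is large, and that $h\le w^2$ for $r=2$ and $h\le w$ for $r=3$.

For $r=2$, take mass $\nu=h/(16w)$. Then $H\le2\nu w\le h$, and Lemma 2 gives $T_2\ge w^2/(64\log(16w^2/h))$.

For $r=3$, take $\nu=h/(2w)$ and $\tau=\sqrt{hw}/16$. Again $H\le h$. If the first stage has more than $\tau$ pools, we are done. Otherwise divide the items by pattern. Lemma 3 gives $\mathbb E[T]\ge2^{-10}\sqrt{hw}$. ∎

For part (b), fix a sufficiently large universal constant $t_0$. For an integer $t\ge t_0$, let $Q(t)$ be the prior with $2^t$ *layers*, where layer $j$ has $2^{v_j}$ equally likely items and mass $4^{-t}/v_j$, with
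$$v_j=2^{10tj}\qquad(1\le j\le2^t).$$
Write $\omega(t)=2^{10t2^t}$ for the largest $v_j$. Each layer has entropy at most $2\cdot4^{-t}$, so $Q(t)$ has entropy at most $2^{1-t}$. It has at most $2^{\omega(t)+1}$ items, each with probability at least $2^{-2\omega(t)}$.

A *thinning* of $Q(t)$ is a restriction that keeps at least a fraction $2^{-t}$ of every layer.

**Lemma 4.** Every thinning of $Q(t)$ has $T_4\ge t$.

*Proof.* Suppose a four-stage algorithm has $\mathbb E[T]<t$. Its first stage then has at most $2^{t-1}$ patterns. Let $U_j$ consist of the kept items of layer $j$ with the most common pattern. It has mass at least $16^{-t}/v_j$, and $\log|U_j|\in[v_j/2,v_j]$.

Some $U_i$ and $U_j$ with $i<j$ have the same pattern. All nonempty defective sets inside $U_i\cup U_j$ then lead to the same second stage, with $m$ pools, say. With probability at least $16^{-t}/(4v_i)$, there is exactly one defective and it lies in $U_i$. Hence
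$$m<4t\,16^tv_i\le2^{5t}v_i\le2^{-5t}v_j=:\tau.$$

Divide $U_j$ by pattern in this second stage. Lemma 3 applies, because
$$2\log v_j+4t+3\le\sqrt{v_j}\le\tau\le v_j/32.$$
It gives
$$\mathbb E[T]\ge2^{-13}\cdot\frac{16^{-t}}{v_j}\cdot\frac{v_j^2}{4}\cdot\frac{2^{5t}}{v_j}=2^{t-15}\ge t,$$
a contradiction. ∎

Call a prior *$(r,t,N)$-hard* if it has at most $N$ items, all its probabilities are at least $1/N$, its entropy is at most $1/t$, and $T_r\ge t$. By Lemma 4, $Q(t)$ is $(4,t,N_4(t))$-hard with $N_4(t)=2^{2\omega(t)}$.

**Lemma 5.** For all $r\ge5$ and integers $t\ge t_0$, there is an $(r,t,N_r(t))$-hard prior, where
$$N_5(t)=A_2(2t+\log^*t+2),\qquad N_r(t)=A_{r-3}(t+\log^*t+1)\quad(r\ge6).$$

*Proof.* We first describe the hiding argument. Suppose the first stage of an $r$-stage algorithm has fewer than $t$ pools, since otherwise $\mathbb E[T]\ge t$. Let $G_1,\dots,G_t$ be disjoint sets of items. Let $V_j$ be the set of first-stage pools meeting $G_1\cup\dots\cup G_j$, with $V_0=\emptyset$. Then $V_j=V_{j-1}$ for some $1\le j\le t$.

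Let $\mathcal E$ be the event that every pool of $V_{j-1}$ contains a defective from $G_1\cup\dots\cup G_{j-1}$. On $\mathcal E$, the first-stage outcomes do not depend on $G_j$. By Lemma 1,
$$\mathbb E[T]\ge\Pr[\mathcal E]\;T_{r-1}(\mathbf p_{G_j}).\tag{4}$$
If $j=1$, then $\Pr[\mathcal E]=1$.

*Five stages.* Put $\tau_1=t$ and $\tau_{j+1}=\omega(\tau_j)^{2t}$. Take the disjoint union of $Q(\tau_1),\dots,Q(\tau_t)$. Its entropy is at most $2^{2-t}\le1/t$.

In every layer, keep the items with the most common first-stage pattern. This gives a thinning $G_i$ of each $Q(\tau_i)$, so $T_4(\mathbf p_{G_i})\ge\tau_i$. If the index in (4) is $j=1$, we obtain $\mathbb E[T]\ge t$.

Otherwise, each pool of $V_{j-1}$ contains a whole kept layer of some $G_i$ with $i<j$. That kept layer has mass at least $8^{-\tau_i}/\omega(\tau_i)$. It contains a defective with probability at least half its mass, hence at least $\omega(\tau_{j-1})^{-2}$. At most $t-1$ layers are needed, and distinct layers are independent. So (4) gives
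$$\mathbb E[T]\ge\omega(\tau_{j-1})^{-2(t-1)}\tau_j\ge t.$$

To bound the size, put $z_j=2\tau_j$. Then $\log z_{j+1}=1+20t\tau_j2^{\tau_j}\le2^{z_j}$, and $z_1\le2^t\le A_2(\log^*t+1)$. Hence $z_{t+1}\le A_2(2t+\log^*t+1)$. The number of items and all the values $1/p_i$ are at most $2^{2\omega(\tau_t)}\le2^{z_{t+1}}\le N_5(t)$.

*Six or more stages.* We use induction on $r$. Let $F=A_{r-4}$, and note that $N_{r-1}(\tau)\le F(3\tau)$ for $\tau\ge t_0$. Put
$$\tau_1=t^2,\qquad x_j=F(3\tau_j),\qquad \tau_{j+1}=x_j^t.$$
Take disjoint sets $G_1,\dots,G_t$, where $G_j$ carries an $(r-1,\tau_j,x_j)$-hard prior. The total entropy is at most $t/\tau_1=1/t$.

If the index in (4) is $j=1$, then $\mathbb E[T]\ge\tau_1\ge t$. Otherwise choose one item of the earlier groups in each pool of $V_{j-1}$. All chosen items are defective with probability at least $x_{j-1}^{-(t-1)}$. So $\mathbb E[T]\ge x_{j-1}\ge t$.

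To bound the size, put $z_j=3\tau_j+2$. Since $x_j\ge t$, (2) gives
$$z_{j+1}=3x_j^t+2\le2^{2^{x_j}}\le F(z_j).$$
Also $z_1\le2^t\le A_{r-3}(\log^*t+1)$, so $z_{t+1}\le N_r(t)$. The number of items and all the values $1/p_i$ are at most $tx_t\le z_{t+1}$. None of the conditions on $t_0$ depends on $r$. ∎

*Proof of Theorem 1(b).* Write $\Lambda=\Lambda_r(n)$.

For $r=4$, take $t=\lfloor\Lambda-\log\Lambda-4\rfloor$, and note that $\log\log\log N_4(t)\le t+\log t+4$. For $r\ge5$, take $t=\lfloor\Lambda-\log^*\Lambda-2\rfloor$, and note that $A_k(\lambda_k(n)-1)<n$.

If $t<t_0$, then $\Lambda$ is bounded and the claim is trivial for large $C$. Otherwise $N_r(t)\le n$ in both cases. Pad the hard prior to $n$ items, using probabilities small enough to keep $H\le1$. ∎

### B. Proof of Theorem 2

In Lemmas 6 and 7 the defective set is fixed and has $K$ elements in $B$. Expected costs are taken over the random pools.

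**Lemma 6.** The expected cost of $\mathrm{Sieve}(B,d,w)$ is at most $8dw+K+|B|\,(4^{-w}+\mathbf 1[K>d])$.

*Proof.* The case $K>d$ is trivial. If $K\le d$, a given pool contains a given non-defective and is negative with probability $\frac1{2d}(1-\frac1{2d})^K\ge\frac1{4d}$. That item therefore reaches the second stage with probability at most $e^{-2w}\le4^{-w}$. ∎

**Lemma 7.** The expected cost of $\mathrm{Block}(B,w,m)$ is at most $m+1+R_B$, where
$$R_B=CK^2w^2/m+|B|\,(2\cdot4^{-w}+\mathbf 1[K>2w]).$$

*Proof.* We may assume $K\ge1$.

First we show that $d$ is rarely too small. A fixed set $Z$ of pools is entirely negative with probability $\exp(-K\sum_{t\in Z}t/m)$. If $d<K\le2w$, then $K\sigma>3w$. A union bound over $Z$ shows that this has probability at most $2^me^{-3w}\le4^{-w}$.

Next we show that $\mathbb E[d]=O(K^2w/m)$. This is clear if $m<K$, since $d\le2w$. Otherwise let $a=\lfloor m/K\rfloor\ge m/(2K)$, and let $J$ count the negative pools among the first $a$. These pools are negative independently, each with probability at least $1/e>1/3$. By Chebyshev's inequality,
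$$\Pr[J<a/6]\le9/a\le18K/m.$$
If $J\ge a/6$, then $\sigma\ge J^2/(2m)\ge m/(288K^2)$. Hence
$$\mathbb E[d]\le1+864K^2w/m+36Kw/m=O(K^2w/m),$$
where we used $m\le w$. Lemma 6 completes the proof. ∎

Now average over the prior. If $B$ has mass $\nu\le1$, then $\mathbb E[K^2]\le2\nu$, and (1) gives $\Pr[K>2w]\le1/(2w+1)!\le4^{-w}$. Thus
$$\mathbb E[R_B]\le O(\nu w^2/m)+3|B|4^{-w}.\tag{5}$$

**Lemma 8.** Let $\Sigma=\sum_{u\in P}u$. Started from an integer $b\ge\max(M,1)$, the search of Section III-C returns $\widehat M$ with $M\le\widehat M\le\Sigma$. Its cost is at most $q_k+O(2^M)$, where $q_1=\log b$, $q_2=\frac12\log^*b$, and $q_k=\lambda_k(b)$ for $k\ge3$.

*Proof.* The bitwise OR of a set of integers lies between their maximum and their sum. This settles $k=1$.

For $k=2$, the first stage has at most $q_2+1$ tests. The new bound is either 1, or $2^{2^a}$ with $a=A_2(2j-2)<M$. So the second stage has at most $2^M+1$ tests.

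For $k\ge3$, the search returns $M$ itself. Consider an update, which happens only if $M\ge1$, and let $j=\lambda_\kappa(M)$. The new bound is either $b=1$, or $b=A_{\kappa-1}(A_\kappa(j-1))$ with $A_\kappa(j-1)<M$. In both cases $\lambda_{\kappa-1}(b)<M$.

Hence each stage $i$ with $2\le i\le k-1$ costs at most $M$, and it is run only if $M\ge i-1$. Stage $k$ costs $b<2^M$. The total is at most $q_k+1+M^2+2^M$. ∎

*Two stages.* Put $x=w_s^2/h$ and $y=\log(2+x)\ge1$. By (3), $w_s/\mu_s\ge x/2$, so
$$\frac{d_s}{e\mu_s}\ge2+\frac xy\ge\frac{2^y}{y}\ge2^{y/4}.$$
By (1), class $s$ has more than $d_s$ defectives with probability at most $2^{-d_sy/4}\le4^{-w_s}$.

Let $g(w)=w^2/\log(2+w^2/h)$. Lemma 6 and (3) bound the total cost by $O\bigl(h+w_L+\sum_{s\le L}g(w_s)\bigr)$. We have $g(2w)\ge2g(w)$, because $2+4x\le(2+x)^2$. We also have $g(w)\ge w/2$ for $w\ge1$, and $\log n\le w_L\le2\log n$. The cost is therefore $O(h+g(\log n))=O(\Phi_2(n,h))$.

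*Three stages.* By Lemma 7, (5) and (3), the cost is at most
$$O(h)+\sum_{s=1}^L\Bigl[(m_s+1)(1+2\mu_s)+O(\mu_sw_s^2/m_s)\Bigr].$$
Here $\sum_s m_s=O(\sqrt{hw_L})$, $m_s\le w_s$, and $w_s/m_s\le1+\sqrt{w_L/h}$. By (3), the cost is $O(h+\sqrt{hw_L})=O(\Phi_3(n,h))$.

*Four or more stages.* By (3),
$$\sum_{u\ge1}\mu_{s_0+u}2^u\le2.\tag{6}$$
The classes are independent, so
$$\mathbb E[2^M]\le\mathbb E[2^{\widehat M}]\le\mathbb E[2^\Sigma]\le\prod_{u\ge1}(1+\mu_{s_0+u}2^u)\le e^2.$$
By Lemma 8 with $b=L$, the search costs at most $\Lambda_r(n)+O(1)$ in expectation.

The search is deterministic given the defective set, so Lemma 7 applies to each selected block. The terms $m+1$ of the selected blocks sum to at most
$$\sum_{s=1}^{s_0+\widehat M}(w_s+1)(1+2\mu_s)\le4\cdot2^{s_0+\widehat M}+8h,$$
which has expectation $O(h)$. We bound the terms $R_B$ by summing over all blocks, selected or not. By (5) with $m=w_s$, and by (3), this sum also has expectation $O(h)$. ∎

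### C. Proofs of Corollaries 1 and 2

*Corollary 1.* For $r=\max(6,\alpha(n)+3)$ we have $\Lambda_r(n)\le3$, so Theorem 2(b) gives the upper bound.

Conversely, suppose $r$ stages suffice, and let $k=\max(r,6)-3$. Theorem 1(b) gives $\lambda_k(n)\le J$ for an integer $J\ge3$ depending only on $\Gamma$. By (2), $n\le A_k(J)\le A_{k+J-3}(3)$. Hence $\alpha(n)\le r+O_\Gamma(1)$. ∎

*Corollary 2.* If $\mu\ge1$, then $H\ge\mu\log(n/\mu)\ge\log n$, because $\mu\le n/2$. Theorem 2(a) then gives $T_3=O(H)$.

If $\mu<1$, first test the whole population. If it is positive, run Block on it with $m=w=\lceil\log n\rceil$. By (5), the expected cost is $O(1+\mu\log n)=O(1+H)$.

Three stages do not suffice, by Theorem 1(a) with $h=1$. ∎

### D. Proof of Theorem 3

Put $n'=\min(n,1/\epsilon)$.

For the upper bound, declare the classes $\mathcal N_{s_0+u}$ with $u>\lceil\log(1/\epsilon)\rceil$ non-defective, and leave them out of all pools. Similar truncations are used in [2], [3]. By (6), these classes have total mass at most $\epsilon$. Now start the search from $b=\min(L,\lceil\log(1/\epsilon)\rceil)\le n'$. The rest of Appendix B is unchanged.

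For the lower bound, let $\Lambda=\Lambda_r(n')$ and $t=\lfloor\Lambda-\log^*\Lambda-4\rfloor$. We may assume $t\ge t_0$. Take an $(r,t,N)$-hard prior with $N=N_r(t)$. By (2) and the choice of $t$,
$$N^{N+1}\le2^{2^N}\le n'.$$

Every defective set has probability at least $N^{-N}$. So a deterministic algorithm that errs on any input has error probability at least $N^{-N}$. For a randomized algorithm with error at most $\epsilon$, the seed therefore fails to give a zero-error algorithm with probability at most $\epsilon N^N\le1/N\le1/t$. Hence $\mathbb E[T]\ge t(1-1/t)=t-1$.

Padding to $n$ items preserves this bound, since a randomized algorithm can simulate the added items. ∎

### E. Proof of Theorem 4

Give item $i$ the *level* $\ell_i=\lfloor\log(1/p_i)\rfloor\ge1$, and put $\Delta=\sum_ip_i\log(1+\ell_i)$. Then $\sum_ip_i\ell_i\le H$, and by Jensen's inequality
$$\mu\le\Delta\le\mu\log(1+H/\mu).$$

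Cut level $\ell$ into *bins* of $\max(1,\lfloor2^{\ell-1}/\ell^2\rfloor)$ items, with at most one smaller bin. Every bin $B$ of level $\ell$ has mass $\nu_B\le\min(1/2,\,2/\ell^2)$. Every full bin has $\nu_B\ge1/(8\ell^2)$.

*First $r$ stages.* Regard each bin as one item, defective if it contains a defective. These items are independent, and bin $B$ has probability at most $\nu_B\le1/2$. Their entropy is at most $\sum_B\nu_B\log(e/\nu_B)$.

The full bins contribute $O(\Delta)$ to this sum. The others contribute $O(\sum_\ell\ell^{-2}\log(1+\ell))=O(1)$. By Theorem 2(b), the positive bins can be found in $r$ stages with at most $\Lambda_r(n)+O(1+\Delta)$ expected tests.

*Next stage.* For each positive bin of level $\ell$, use $m$ pools, where $m$ is the least integer with $\binom m{\lfloor m/2\rfloor}\ge2^\ell$. Then $m=\ell+O(\log(1+\ell))$. Give the items of the bin distinct patterns of size $\lfloor m/2\rfloor$.

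If exactly $\lfloor m/2\rfloor$ pools are positive, the bin has exactly one defective, and the outcomes identify it. Otherwise it has at least two. The expected cost of this stage is at most
$$\sum_ip_i\bigl(\ell_i+O(\log(1+\ell_i))\bigr)\le H+O(\Delta).$$

*Last two stages.* Run $\mathrm{Sieve}(B,\ell+1,\ell)$ on each bin with at least two defectives. Since $|B|\le2^\ell$, Lemma 6 and (1) bound the expected contribution of $B$ by
$$\bigl(8\ell(\ell+1)+1\bigr)\nu_B^2+\nu_B+2^\ell\nu_B^{\ell+2}=O(\nu_B).$$
These contributions sum to $O(\mu)=O(\Delta)$. The total is at most $H+\Lambda_r(n)+O(1+\Delta)$. ∎
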